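\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{example}[definition]{Example}
\newtheorem{algorithm}[definition]{Algorithm}
\newcommand{\bproof}{\noindent{\bf Proof.}\ }
\newcommand{\eproof}{\hspace*{\fill}$\blacksquare$\medskip}
\newcommand{\dbf}{{\bf d}}
\newcommand{\nbf}{{\bf n}}
\newcommand{\Acal}{{\cal A}}
\newcommand{\Ccal}{{\cal C}}
\newcommand{\Ncal}{{\cal N}}

\begin{document}

\title{Optical Queues With a Limited Number of Recirculations:
All Optimal Greedy Constructions and Converse Results for Cascades of Memory Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optical queues can be built from Switches and fiber Delay Lines (SDL), but a packet
tolerates only a limited number of passes through the fibers. For linear compressors,
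linear decompressors, and 2-to-1 FIFO multiplexers with $M$ fibers and at most $k<M$
recirculations, Huang and Cheng proved that at most two sequences of fiber delays are
optimal when packets are routed by the $\Ccal$-transform. Their theorem does not decide
which candidates are optimal when $\gcd(M,k)\geq3$, and it concerns this one routing rule.

We strengthen the theorem in both respects. First, under $\Ccal$-transform routing there
are exactly two optimal sequences whenever $\gcd(M,k)\geq2$, and for all $k<M$ the block
structure of the optimal sequences is obtained by rounding the multiples of $M/k$. Second,
for linear compressors built as a cascade of $M$ memory cells with nondecreasing delays,
the same sequences are the only optimal ones among all self-routing policies and all
order-preserving policies, even adaptive ones that know future arrivals. Third, for every
$k$ and all sufficiently large $M$, this exact converse holds for arbitrary delays in
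arbitrary order. The main idea of the converse is to extract from a policy a \emph{walk}
on sets of fibers, and to show that a walk with a large gain must end in a state that can
be reached from the empty set.
\end{abstract}

\section{Introduction}

An optical packet can be buffered by steering it through fibers of suitable lengths.
Every pass through a switch and a fiber weakens the signal, so one would like to know how
large a queue can be built from $M$ fibers if no packet makes more than $k$ passes.
Throughout the paper $1\leq k\leq M-1$, and $\dbf_1^M=(d_1,\ldots,d_M)$ is the sequence of
fiber delays, which are positive integers.

The linear compressors and decompressors of \cite{CCCL09} and the 2-to-1 FIFO multiplexers
of \cite{CCLC06} route a packet by the \emph{$\Ccal$-transform} of its delay. This rule
examines the fibers in the order $M,M-1,\ldots,1$ and selects a fiber whenever its delay
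does not exceed what is left of the packet's delay. Let $\Acal_M$ be the set of sequences
with $d_i\leq 1+\sum_{\ell<i}d_\ell$ for all $i$. For $\dbf_1^M\in\Acal_M$, the
\emph{maximum representable integer} $B(\dbf_1^M;k)$ is the largest $B\leq\sum_i d_i$ such
that the rule selects at most $k$ fibers for each of $0,1,\ldots,B$. It is the maximum
delay of the resulting compressor or decompressor, and it is the buffer size of the
multiplexer when also $d_i\leq d_{i+1}\leq2d_i$ for all $i$ \cite{PartI}.

Cheng \emph{et al.} \cite{PartI} showed that every maximizer of $B(\dbf_1^M;k)$ is a
\emph{greedy} sequence. Greedy sequences are indexed by
\[
\Ncal_{M,k}=\Bigl\{\nbf_1^k\in({\bf Z}^+)^k:\ n_1\geq2,\ \textstyle\sum_{i=1}^kn_i=M\Bigr\}.
\]
With $s_i=n_1+\cdots+n_i$, the greedy sequence of $\nbf_1^k$ has $d_j=j$ for $j\leq s_1$ and
\begin{equation}\label{greedy}
d_{s_i+j}=2d_{s_i}+(j-1)(1+d_{s_1}+\cdots+d_{s_i}),\qquad 1\leq i<k,\ 1\leq j\leq n_{i+1}.
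\end{equation}
Huang and Cheng \cite{HC} then used pairwise comparisons and Euclid's algorithm to reduce
$\Ncal_{M,k}$ to at most two candidates. They found one optimal sequence when
$\gcd(M,k)=1$, two when $\gcd(M,k)=2$, and one or two when $\gcd(M,k)\geq3$. To our
knowledge this is the sharpest earlier result on the problem. Besides leaving the last
case open, it does not say whether the same hardware can do better under another routing
rule.

In this paper we settle the case $\gcd(M,k)\geq3$ and give the optimal $\nbf_1^k$ in
closed form. Our main contribution is a converse for the cascade of memory cells that
serves as a linear compressor in \cite{CCCL09,PartI,HC}. If the delays are nondecreasing,
or if they are arbitrary and $M$ is large enough in terms of $k$, then no self-routing or
order-preserving policy exceeds the best greedy construction by even one slot, and no
other delay sequence matches it. The second case does not follow from the first by
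sorting, since sorting the delays can decrease the quantity that we need to bound
(Example~\ref{ex:unsorted}).

The closed form comes from writing $B(\dbf_1^M;k)+1$ as a continuant. To maximize it we
use Ramharter's method of reversing a segment \cite{Ram}, together with transfers of one
unit similar to those of \cite{HC}. The binary words that no reversal improves were
described in terms of Christoffel words by De Luca, Edson, and Zamboni \cite{DEZ}; we
give a short direct proof of the part of that description that we need.

Section~\ref{sec:result} states the main theorem. Section~\ref{sec:proof} derives it from
four lemmas, which are proved in the appendices. Section~\ref{sec:conclusion} concludes.

\section{The Optimal Constructions}\label{sec:result}

We begin with the queue, the hardware, and the routing policies. Time is slotted.

\begin{definition}\textbf{(Linear compressors \cite{CCCL09})}
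A sequence of packets with arrival times $\alpha_1<\alpha_2<\cdots$ and departure times
$\beta_1,\beta_2,\ldots$ is \emph{$B$-admissible} if $0\leq\beta_n-\alpha_n\leq B$ for all
$n$, and $\beta_n=\beta_{n-1}+1$ whenever $\alpha_n\leq\beta_{n-1}$. A \emph{linear
compressor with maximum delay $B$} realizes every $B$-admissible sequence.
\end{definition}

\begin{definition}\textbf{(Cascades and policies)}
The \emph{cascade} with delays $\dbf_1^M$ has links $0,1,\ldots,M$, from input to output.
Between links $i-1$ and $i$ is a memory cell, i.e., a $2\times2$ switch with a feedback
fiber of delay $d_i$. A packet that crosses link $i-1$ at time $t$ passes $c_i\geq0$ times
through this fiber and crosses link $i$ at time $t+c_id_i$. It makes $\sum_ic_i$
\emph{recirculations}. A \emph{policy} chooses $(c_1,\ldots,c_M)$ for every packet so that
no two packets cross the same link, or enter the same fiber, in the same slot.

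A policy is \emph{self-routing} if $(c_1,\ldots,c_M)$ is a function of the packet's delay.
It is \emph{order-preserving} if the packets cross each link in their order of arrival; in
this case the routes may depend on the whole sequence of packets, including future ones.
\end{definition}

Our main result is the following theorem. The number $B^*$ and the sequences
$\hat\dbf_1^M$ and $\check\dbf_1^M$ are produced by Algorithm~\ref{alg} below.

\begin{theorem}\label{main}
Let $M\geq2$ and $1\leq k\leq M-1$.

(i) The maximum of $B(\dbf_1^M;k)$ over $\Acal_M$ is $B^*$, and the maximizers are exactly
$\hat\dbf_1^M$ and $\check\dbf_1^M$. These coincide if $\gcd(M,k)=1$ and are distinct if
$\gcd(M,k)\geq2$.

(ii) Suppose that $d_1\leq\cdots\leq d_M$, and that the cascade with delays $\dbf_1^M$ is
a linear compressor with maximum delay $B$ under a self-routing or order-preserving policy
with at most $k$ recirculations per packet. Then $B\leq B^*$, and $B=B^*$ is attainable if
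and only if $\dbf_1^M$ is $\hat\dbf_1^M$ or $\check\dbf_1^M$.

(iii) For every $k$ there is an $M_0(k)$ such that, for $M\geq M_0(k)$, statement (ii)
holds without the assumption $d_1\leq\cdots\leq d_M$.
\end{theorem}

\begin{algorithm}\label{alg}
Step 1. Let $\hat\nbf_1^k$ and $\check\nbf_1^k$ be the sequences with sum $M$ whose partial
sums are
\[
\hat s_i=\lceil iM/k\rceil,\qquad \check s_i=\lfloor iM/k\rfloor+1,\qquad 1\leq i\leq k-1.
\]

Step 2. Let $\hat\dbf_1^M$ and $\check\dbf_1^M$ be their greedy sequences, given by
(\ref{greedy}).

Step 3. With $\nbf_1^k=\hat\nbf_1^k$, compute
\begin{equation}\label{rec}
x_0=1,\qquad x_1=n_1+1,\qquad x_i=(n_i+2)x_{i-1}-2x_{i-2}\quad(2\leq i\leq k),
\end{equation}
and set $B^*=x_k-1$.
\end{algorithm}

Greedy sequences satisfy $d_i\leq d_{i+1}\leq2d_i$ \cite{PartI}, so part (i) applies to
all three types of queues in \cite{HC}. Parts (ii) and (iii) concern cascades only. By
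time reversal they also hold for linear decompressors on the mirror image of a cascade.

\begin{example}
For $M=9$ and $k=3$ we get $\hat\nbf_1^3=(3,3,3)$ and $\check\nbf_1^3=(4,3,2)$. The two
optimal sequences are $(1,2,3,6,10,14,28,46,64)$ and $(1,2,3,4,8,13,18,36,59)$, and
$B^*=81$.
\end{example}

\begin{example}
For $M=24$ and $k=9$ we get $\hat\nbf_1^9=(3,3,2,3,3,2,3,3,2)$ and
$\check\nbf_1^9=(3,3,3,2,3,3,2,3,2)$. These are the two candidates left undecided in
\cite[Example 15]{HC}. Both are optimal, with $B^*=330687$.
\end{example}

\section{Proof of Theorem~\ref{main}}\label{sec:proof}

We identify a fiber with its index and write $[i]=\{1,\ldots,i\}$. A \emph{state} is a set
$S\subseteq[M]$. Its \emph{weight} is $d(S)=\sum_{v\in S}d_v$, and $p_i(S)=d(S\cap[i])$.

\begin{definition}\textbf{(Walks)}
A pair of states $S\to S'$ is a \emph{move} if $p_i(S')\leq p_i(S)+1$ for all $i$. A
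\emph{$j$-walk} is a sequence of moves $S_0\to S_1\to\cdots\to S_T$ with $|S_t|\leq j$ for
all $t$. Its \emph{gain} is $d(S_T)-d(S_0)$. A state is \emph{$j$-reachable} if some
$j$-walk leads to it from $\emptyset$. We put
\[
X_j(i)=1+\max\{d(S):S\subseteq[i]\text{ is $j$-reachable}\},\qquad X_j=X_j(M).
\]
\end{definition}

The only earlier result that we use without proof is the following.

\begin{theorem}\label{partI}\cite{PartI}
For $\dbf_1^M\in\Acal_M$, self-routing by the $\Ccal$-transform makes the cascade a linear
compressor with maximum delay $B(\dbf_1^M;k)$ and at most $k$ recirculations. The greedy
sequence of each $\nbf_1^k\in\Ncal_{M,k}$ lies in $\Acal_M$ and satisfies
$B(\dbf_1^M;k)=d_{s_1}+\cdots+d_{s_k}$. Every maximizer of $B(\dbf_1^M;k)$ over $\Acal_M$
is one of these greedy sequences.
\end{theorem}

For a greedy sequence let $x_i=1+d_{s_1}+\cdots+d_{s_i}$. By (\ref{greedy}),
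$x_{i+1}-x_i=2(x_i-x_{i-1})+(n_{i+1}-1)x_i$. Thus the $x_i$ obey (\ref{rec}), and
$B(\dbf_1^M;k)=x_k-1$. The first lemma maximizes $x_k$.

\begin{lemma}\label{words}
The maximizers of $x_k$ in (\ref{rec}) over $\Ncal_{M,k}$ are exactly $\hat\nbf_1^k$ and
$\check\nbf_1^k$.
\end{lemma}

The second lemma passes from policies to walks. It makes no assumption on the delays.

\begin{lemma}\label{policy}
If a cascade is a linear compressor with maximum delay $B$ under a self-routing or
order-preserving policy with at most $k$ recirculations, then $B+1\leq X_k$.
\end{lemma}

The third lemma bounds $X_k$ for nondecreasing delays.

\begin{lemma}\label{sorted}
If $d_1\leq\cdots\leq d_M$, then $X_k\leq B^*+1$. Equality implies that
$\dbf_1^M\in\Acal_M$ and $B(\dbf_1^M;k)=B^*$.
\end{lemma}

\begin{example}\label{ex:unsorted}
Let $k=2$ and $\dbf_1^8=(1,2,3,4,8,13,7,11)$, and name the fibers by their delays. The
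$\Ccal$-transforms of $0,1,\ldots,17$ with respect to the first six fibers form a $2$-walk
that ends in $\{4,13\}$. Since $\{4,13\}\to\{7,11\}$ is a move, $X_2\geq19$. After sorting
the delays we have $X_1=5$ and $X_2\leq13+X_1=18$, by (\ref{sortedrec}) in
Appendix~\ref{app:sorted}.
\end{example}

The last move in this example spreads the weight of a long fiber over shorter fibers
further down the cascade. The fourth lemma shows that, for large $M$, such moves never
make up for the loss caused by placing the fibers out of order.

\begin{lemma}\label{large}
For every $k$ there is an $M_0(k)$ such that, if $M\geq M_0(k)$ and $X_k\geq B^*+1$, then
$d_1<d_2<\cdots<d_M$.
\end{lemma}

\bproof \textbf{(Proof of Theorem~\ref{main})}
(i) The maximum and the maximizers are given by Theorem~\ref{partI} and Lemma~\ref{words}.
We have $\hat s_i\neq\check s_i$ exactly when $k$ divides $iM$, and this happens for some
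$0<i<k$ exactly when $\gcd(M,k)\geq2$. In that case let $i$ be the first such index and let
$s=\hat s_i$. The two greedy sequences agree up to $d_s$. Their next terms are $2d_s$ and
$d_s+x_{i-1}$, where $d_s=x_i-x_{i-1}$ and the $x_i$ belong to $\hat\nbf_1^k$. These terms
differ, since $x_1\geq3$ and (\ref{rec}) give $x_i>2x_{i-1}$ by induction.

(ii) Lemmas~\ref{policy} and~\ref{sorted} give $B\leq B^*$. If $B=B^*$, they show that
$\dbf_1^M$ is one of the maximizers in (i). Both maximizers attain $B^*$ by
Theorem~\ref{partI}.

(iii) If $B\geq B^*$, then $X_k\geq B^*+1$ by Lemma~\ref{policy}. For $M\geq M_0(k)$ the
delays are then increasing by Lemma~\ref{large}, and (ii) applies.
\eproof

\section{Conclusion}\label{sec:conclusion}

Under $\Ccal$-transform routing there is one optimal construction if $\gcd(M,k)=1$ and
there are two otherwise, and they are obtained by rounding the multiples of $M/k$. For
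cascades of memory cells they remain the only optimal linear compressors among all
self-routing and order-preserving policies, provided that the delays are nondecreasing or
that $M\geq M_0(k)$. We have not estimated $M_0(k)$, and we do not know whether this
restriction is needed. Our converse does not cover traffic-dependent policies that let
packets overtake one another, or fibers attached to a single large crossbar switch.

\appendices

\section{Proof of Lemma~\ref{words}}

For a word $a=a_1\cdots a_m$, let $K(a)$ be the determinant of the tridiagonal matrix with
diagonal $a$ and all adjacent off-diagonal entries $\sqrt2$. The empty word has $K=1$.
Write $\tilde a$ for the reversal of $a$, so that $K(\tilde a)=K(a)$. By (\ref{rec}),
\[
x_k=K(a),\qquad a=(n_1+1,n_2+2,\ldots,n_k+2).
\]
This identifies $\Ncal_{M,k}$ with the words of length $k$ and sum $M+2k-1$ whose letters
are integers at least $3$. In particular, the set of maximizers is closed under reversal.

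For words with letters at least $3$, define $f(\emptyset)=0$ and
$f(bu)=2K(u)/K(bu)=2/(b-f(u))$, where $b$ is a letter. By induction $0\leq f<1$. It follows
that $f(u)>f(u')$ if $u$ has the smaller letter at the first position where $u$ and $u'$
differ. Here the end of a word counts as the letter $\infty$.

Let $a=uvw$ with $v=v_1\cdots v_m$ and $m\geq2$, and put $\xi=f(\tilde u)$ and $\eta=f(w)$.
Taking the Schur complement of the blocks $u$ and $w$ gives
\begin{equation}\label{schur}
K(uvw)=K(u)K(w)K(v_1-\xi,v_2,\ldots,v_{m-1},v_m-\eta).
\end{equation}
The last factor equals
$K(v)\bigl(1-\xi f(v)/2-\eta f(\tilde v)/2\bigr)+\xi\eta K(v_2\cdots v_{m-1})$. Hence
\begin{equation}\label{reverse}
K(u\tilde vw)-K(uvw)=\tfrac12K(u)K(v)K(w)(\xi-\eta)\bigl(f(v)-f(\tilde v)\bigr).
\end{equation}
From now on $a$ is a maximizer.

\emph{Step 1: Any two letters of $a$ differ by at most one.}
Otherwise take a closest pair of letters $\alpha,\beta$ that differ by at least two. Any
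letter between them is within one of both. So $a=u\,\alpha z\beta\,w$ with $z$ constant or
empty, and after reversing $a$ we may assume $\alpha\geq\beta+2$. As $z$ is a palindrome,
$K(\alpha',z,\beta')$ is $K(z)\alpha'\beta'$ plus a function of $\alpha'+\beta'$. By
(\ref{schur}), replacing $\alpha,\beta$ by $\alpha-1,\beta+1$ increases $K(a)$ by
$K(u)K(z)K(w)(\alpha-\beta-1-\xi+\eta)>0$, a contradiction.

\emph{Step 2: An alternation property.}
Put $a_0=a_{k+1}=\infty$ and fix an integer $c$. For $0\leq i,c-i\leq k+1$ let $\delta_i$
be the sign of $a_i-a_{c-i}$, with $\infty-\infty=0$. We claim that the nonzero $\delta_i$
alternate in sign. Suppose that $\delta_i=\delta_j\neq0$ with $i<j$ and only zeros in
between. Since $\delta_{c-m}=-\delta_m$, consecutive nonzero terms on opposite sides of
$c/2$ are mirror images and have opposite signs. So by symmetry we may assume $i<j<c/2$.
Take $u=a_1\cdots a_i$, $v=a_{i+1}\cdots a_{c-i-1}$, and $w=a_{c-i}\cdots a_k$. Then
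$\xi-\eta$ has sign $-\delta_i$ and $f(v)-f(\tilde v)$ has sign $-\delta_j$. Thus
(\ref{reverse}) is positive, a contradiction.

Consider two factors $a_{m+1}\cdots a_{m+\ell}$ and $a_{m'+1}\cdots a_{m'+\ell}$ of $a$, and
take $c=m+m'+\ell+1$. By Step~1 the difference of their sums is
$\delta_{m+1}+\cdots+\delta_{m+\ell}$. If $m+\ell=k$ and $m'\geq1$, the next term is
$\delta_{k+1}=1$. Alternation therefore gives:

(a) the sums of two factors of equal length differ by at most one;

(b) the sum of a suffix is at most that of any factor of equal length that does not start
at $a_1$.

\emph{Step 3: The partial sums.}
Let $e_i=s_i-iM/k$. As $e_0=e_k=0$, we read the index modulo $k$. We claim that
\begin{equation}\label{subadd}
e_{i+j}\leq e_i+e_j .
\end{equation}
Let $0<i,j<k$, and note that $a_1+\cdots+a_i=s_i+2i-1$. If $i+j\leq k$, then (a) for
$a_{j+1}\cdots a_{i+j}$ and $a_1\cdots a_i$ gives $s_{i+j}-s_j\leq s_i$. If $m=i+j-k\geq1$,
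then (b) for $a_{j+1}\cdots a_k$ and $a_{m+1}\cdots a_i$ gives $M-s_j\leq s_i-s_m$. In both
cases this is (\ref{subadd}).

It follows that $0=e_{ki}\leq ke_i$. The maximizer $\tilde a$ has partial sums
$M+1-s_{k-i}$, and hence deviations $\tilde e_i=1-e_{k-i}$, for $0<i<k$. Therefore
$0\leq e_i\leq1$, which forces $s_i=\hat s_i=\check s_i$ unless $i$ is a multiple of
$k'=k/\gcd(M,k)$. Now $e_{k'}$ is $0$ or $1$. If $e_{k'}=0$, then (\ref{subadd}) shows that
$e$ vanishes at all multiples of $k'$, so $a$ corresponds to $\hat\nbf_1^k$. If $e_{k'}=1$,
then $\tilde e_{-k'}=0$, so $\tilde a$ corresponds to $\hat\nbf_1^k$. Finally,
$M+1-\hat s_{k-i}=\check s_i$, so reversal exchanges $\hat\nbf_1^k$ and $\check\nbf_1^k$.
Hence both are maximizers, and there is no other.
\eproof

\section{Proof of Lemma~\ref{policy}}

Let $N=(MB+1)(1+\max_id_i)$. For $z=B,B-1,\ldots,0$ in turn, send a block of $N$ packets
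with delay $z$ in consecutive slots, and leave one idle slot between successive blocks.
All departures are consecutive, so this sequence is $B$-admissible.

The packets cross every link in their order of arrival. For an order-preserving policy
this is the definition. Under a self-routing policy each block crosses link $i$ in $N$
consecutive slots. These intervals are disjoint, and they begin in the order of the blocks
because $N>B$.

Let $q_i(n)$ be the delay that packet $n$ has accumulated when it crosses link $i$. Since
order is preserved, $q_i(n)$ is nondecreasing within a block and drops by at most one
between blocks. Thus $(q_1(n),\ldots,q_M(n))$ changes at most $MB$ times within a block.
So block $z$ contains more than $\max_id_i$ consecutive packets with a common route
$(c_1,\ldots,c_M)$. Each $c_i$ is at most $1$, since otherwise two of these packets that
arrive $d_i$ slots apart would enter fiber $i$ in the same slot.

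Let $S_z=\{i:c_i=1\}$. Then $|S_z|\leq k$, $d(S_z)=z$, and $p_i(S_z)\geq p_i(S_{z+1})-1$.
Hence $\emptyset=S_0\to S_1\to\cdots\to S_B$ is a $k$-walk.
\eproof

\section{Proof of Lemma~\ref{sorted}}\label{app:sorted}

We first record five properties of walks. They hold for arbitrary delays.

(W1) Intersecting all states of a walk with $[i]$ gives a walk. Passing to a subset is a
move, so subsets of $j$-reachable states are $j$-reachable.

(W2) Deleting a fiber that belongs to all states of a walk, or adding to all states a
fiber that belongs to none, gives a walk.

(W3) If $\{w\}$ is $j$-reachable and $A\subseteq[w-1]$ is $(j-1)$-reachable, then
$A\cup\{w\}$ is $j$-reachable. This follows from (W1) and (W2).

(W4) If $\{v\}$ is $j$-reachable, then $d_v\leq X_j(v-1)$. Indeed, the first move
$S\to S'$ that brings in $v$ has $d_v\leq p_v(S')\leq p_{v-1}(S)+1$.

(W5) Let $S\to S'$ be a move between nonempty states, with $u=\max S$ and $v=\max S'$. If
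$v<u$ or $d_v\geq d_u$, then $S\setminus\{u\}\to S'\setminus\{v\}$ is a move.

In (W5) the inequalities for $i<u$ are inherited. For $i\geq u$ it suffices to show that
$d(S')-d_v\leq d(S)-d_u+1$. This is clear if $d_v\geq d_u$. If $v<u$, it follows from
$d(S')=p_{u-1}(S')\leq p_{u-1}(S)+1$.

Now let the delays be nondecreasing. By (W5), deleting the largest element of every
nonempty state turns a $j$-walk from $\emptyset$ into a $(j-1)$-walk from $\emptyset$. (A
move out of $\emptyset$ adds at most one fiber.) Therefore
\begin{equation}\label{sortedrec}
X_j(i)\leq d_i+X_{j-1}(i-1),\qquad i,j\geq1.
\end{equation}
We may assume $X_k>1$. Let $m$ be the largest fiber in any $k$-reachable state. For
$i\leq m$, the first move of a walk from $\emptyset$ that brings in some $v\geq i$ shows
that $d_i\leq d_v\leq1+\sum_{\ell<i}d_\ell$. So $\dbf_1^m\in\Acal_m$.

We claim that for $i\leq m$ and $0\leq z<X_j(i)$, the $\Ccal$-transform of $z$ with respect
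to $\dbf_1^i$ selects at most $j$ fibers. This is trivial if $i=0$ or $j=0$, and we use
induction on $i$. If $z\geq d_i$, then fiber $i$ is selected, and $z-d_i<X_{j-1}(i-1)$ by
(\ref{sortedrec}). If $z<d_i$, then fiber $i$ is not selected, and $z<X_j(i-1)$. The last
inequality follows from (W4) if $\{i\}$ is $j$-reachable, and from $X_j(i)=X_j(i-1)$ if it
is not. This proves the claim, and so $X_k-1\leq B(\dbf_1^m;k)$.

By Theorem~\ref{partI} and Lemma~\ref{words}, the maximum of $B(\cdot\,;k)$ over $\Acal_M$
is $B^*$. This finishes the case $m=M$. If $m<M$, appending the delay $B(\dbf_1^m;k)+1$ to
$\dbf_1^m$ gives a sequence in $\Acal_{m+1}$ with a strictly larger maximum representable
integer. Repeating this shows that $B(\dbf_1^m;k)<B^*$.
\eproof

\section{Proof of Lemma~\ref{large}}

In this appendix $k$ is fixed, $M$ is large, $\nu=M/k$, and $X_k\geq B^*+1$. Constants in
$O(\cdot)$ depend only on $k$. All $o(\cdot)$ terms refer to $M\to\infty$ and are uniform
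in the delays and in the indices. We group the fibers into levels, prove three estimates,
and then compare $X_k$ with a greedy construction to relative accuracy $o(\nu^{-2})$.

\subsection{Ascending Walks and Markers}

A time $t\geq1$ is a \emph{record} of a walk if $d(S_t)$ exceeds all earlier weights. A move
raises the weight by at most one, so the weights at the records are consecutive integers
starting from $d(S_0)+1$. Let $L_j$ be one plus the largest gain of a $j$-walk, with an
arbitrary initial state. Counting states gives $X_j\leq L_j=O(M^j)$, and $X_0=L_0=1$.

A walk is \emph{ascending} if every move changes the state and the largest fiber that it
changes is added. Given a $j$-walk from $S$ to $S'$ inside $[i]$, there is an ascending
$j$-walk inside $[i]$ from a subset of $S$ to $S'$. To see this, choose among all $j$-walks
inside $[i]$ from a subset of $S$ to $S'$ one that minimizes $\sum_t(1+|S_t|)$. Its
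consecutive states differ. Suppose that the largest fiber $u$ changed by $S_t\to S_{t+1}$
is removed. Delete $u$ from the maximal run of consecutive states that contain it and end
at $S_t$. The move into this run and the moves within it remain valid. So does the move
out of it, which now changes only fibers in $[u-1]$. This contradicts minimality.

In an ascending $j$-walk the \emph{top} $\tau_t=\max S_t$ is defined for $t\geq1$ and is
nondecreasing. A \emph{marker} starts at some time $t_0$ at a fiber $\pi_{t_0}\in S_{t_0}$
and evolves by
\[
\pi_{t+1}=\min\{v\in S_{t+1}:v\geq\pi_t\}.
\]
Let $A_t=S_t\cap[\pi_t-1]$. Since $A_{t+1}=S_{t+1}\cap[\pi_t-1]$, the states $A_t$ form a
$(j-1)$-walk. Unless we say otherwise, the marker starts at time $1$ at $\min S_1$. Then
every $A_t$ is $(j-1)$-reachable.

Call $t$ \emph{simple} if $\pi_t=\tau_t$, and call $w=\tau_t$ its \emph{pivot}. In this case
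$S_t=A_t\cup\{w\}$, so
\begin{equation}\label{simple}
d_w\leq d(S_t)<d_w+X_{j-1}(w-1).
\end{equation}
The other times are \emph{compound}; they occur only if $j\geq2$. As $\pi_t$ and $\tau_t$
are nondecreasing, the compound times split into at most $2M$ intervals, called
\emph{phases}, on which $(\pi_t,\tau_t)$ is constant. By (W2), a phase has at most
$L_{j-2}$ records. Hence
\begin{equation}\label{compound}
\text{an ascending $j$-walk has $O(M^{j-1})$ compound records.}
\end{equation}

\subsection{Three Estimates}

The \emph{level} of a fiber $v$ is the least $j\leq k$ such that $\{v\}$ is $j$-reachable,
or $\infty$ if there is none. A $j$-walk from $\emptyset$ uses only fibers of level at most
$j$, and these have delays less than $X_j$. Let $H_j$ be the set of fibers of level $j$,
and let $m_j=|H_j|$. When $j$ is understood we list $H_j$ as $h_1<\cdots<h_{m_j}$ and put
$h_{m_j+1}=M+1$. An index $\ell\in[m_j]$ is \emph{clear} if no fiber of level less than $j$
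lies between $h_\ell$ and $h_{\ell+1}$.

\begin{lemma}\label{first}
For $1\leq j\leq k$ the following hold.

(i) $m_j=(1+o(1))\nu$ and $X_j=m_1\cdots m_j+O(M^{j-1})$.

(ii) Apart from $O(1)$ \emph{exceptional} fibers, all fibers have finite level, and any two
fibers $w<w'$ of $H_j$ satisfy $d_{w'}-d_w>X_{j-1}/3$.

(iii) All but $O(\sqrt M)$ indices $\ell\in[m_j]$ are clear.
\end{lemma}

\bproof
(i) Take an ascending $j$-walk inside $[i]$ from $\emptyset$ to weight $X_j(i)-1$. By
(\ref{simple}), simple records whose pivot has level less than $j$ have weights below
$2X_{j-1}$. Together with (\ref{compound}), this shows that all but $O(M^{j-1})$ records
are simple with pivot in $H_j$. Hence, using induction on $j$ for the second inequality,
\begin{equation}\label{crude}
X_j(i)\leq\sum_{w\in H_j\cap[i]}X_{j-1}(w-1)+O(M^{j-1})
\leq\prod_{b=1}^j|H_b\cap[i]|+O(M^{j-1}).
\end{equation}
Recursion (\ref{rec}) gives $x_i\geq(n_i+1)x_{i-1}$ by induction, and $\hat n_i+1\geq\nu$.
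So $X_k\geq B^*+1\geq\nu^k$. By (\ref{crude}) and the inequality of arithmetic and
geometric means, $M-\sum_bm_b=O(1)$ and $m_j=(1+o(1))\nu$. The first inequality in
(\ref{crude}) also gives
\[
m_1\cdots m_k\leq\nu^k\leq X_k\leq m_k\cdots m_{j+1}X_j+O(M^{k-1}),
\]
which is the required lower bound on $X_j$.

(ii) We have just seen that $O(1)$ fibers have level $\infty$. Use the same walk with
$i=M$, and put $x=X_{j-1}$. Write the number of simple records with pivot $w\in H_j$ as
$x-\epsilon_w$. By (\ref{simple}) and (i),
\begin{equation}\label{deficit}
\epsilon_w\geq x-X_{j-1}(w-1)\geq0,\qquad\sum_{w\in H_j}\epsilon_w=O(x).
\end{equation}
Thus $\epsilon_w<x/3$ for all but $O(1)$ fibers $w\in H_j$. If $w<w'$ are two such fibers,
the records of $w$ precede those of $w'$. Together they give more than $4x/3$ distinct
integers in $[d_w,d_{w'}+x)$. So $d_{w'}-d_w>x/3$.

(iii) Let $j\geq2$ and $h=h_{\lceil\sqrt M\rceil}$. Since $X_{j-1}(i)$ is nondecreasing in
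$i$, (\ref{deficit}) gives $X_{j-1}(h-1)\geq(1-O(M^{-1/2}))x$. By (\ref{crude}) and (i),
all but $O(\sqrt M)$ fibers of each level less than $j$ precede $h$.
\eproof

The next lemma is the key to the argument. It says that a walk with a large gain owes
nothing to its initial state.

\begin{lemma}\label{long}
There is a constant $C=C(k)$ such that, for $0\leq j\leq k$, every $j$-walk with gain
greater than $CM^{j-1}$ ends in a $j$-reachable state. Consequently:

(i) $L_j=X_j$;

(ii) in an ascending $j$-walk with $j\geq2$, the state $S_t\setminus\{\pi_t,\tau_t\}$ is
$(j-2)$-reachable at all but $O(M^{j-2})$ compound records.
\end{lemma}

\bproof
Let $j\geq1$, as the case $j=0$ is trivial. We may assume that the walk is ascending, since
this keeps the final state and does not reduce the gain. The weights at its records lie in
an interval of length $L_j=O(M^j)$. By (\ref{simple}), the delays of the pivots of its
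simple records also lie in an interval of length $O(M^j)$. By Lemma~\ref{first}, such an
interval contains the delays of only $O(1)$ fibers of level greater than $j$, and each of
these is the pivot of at most $X_{j-1}$ records. In view of (\ref{compound}), if $C$ is
large enough then some simple time has a pivot of level at most $j$. The state at that time
is $j$-reachable by (W3), and so are all later states.

Statement (i) follows because $X_j>1+CM^{j-1}$. Statement (ii) is trivial for $j=2$. For
$j\geq3$, apply the first assertion in each phase to the $(j-2)$-walk
$S_t\setminus\{\pi_t,\tau_t\}$, started at the first record of the phase. Each of the at
most $2M$ phases has at most $1+CM^{j-3}$ records at which this state is not reachable.
\eproof

\begin{lemma}\label{largest}
Let $2\leq j\leq k$, $x=X_{j-1}$, and $y=X_{j-2}$. Let $R$ be the maximum of $x$ and the
delays of the fibers in $H_j\cap[i]$. Then $X_j(i)\leq R+x+O(y)$.
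\end{lemma}

\bproof
Take an ascending $j$-walk inside $[i]$ from $\emptyset$ to weight $X_j(i)-1$. All its
fibers have delays at most $R$. We count the records of weight at least $R+x+y$. They are
compound by (\ref{simple}), so there are $O(x)$ of them and their weights are at most
$R+O(x)$. By Lemma~\ref{long}(ii), all but $O(y)$ of them lie in phases $(\pi,\tau)$ with
\[
R+x<d_\pi+d_\tau\leq R+O(x).
\]
Here $d_\pi,d_\tau>x$, so $\pi,\tau\in H_j$.

There are only $O(1)$ such phases, by Lemma~\ref{first}(ii). Among those with no
exceptional fiber, $d_\pi+d_\tau$ increases by more than $x/3$ from one phase to the next.
If one of the two fibers is a given exceptional fiber, the delay of the other lies in an
interval of length $O(x)$, which leaves $O(1)$ choices. Each phase has at most $L_{j-2}=y$
records.
\eproof

\subsection{Completion of the Proof}

Whenever a level $j\geq2$ is under discussion, we write $x=X_{j-1}$ and $y=X_{j-2}$, so that
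$x/y=(1+o(1))\nu$. For $0\leq\ell\leq m_j$ we put
\[
Q_\ell=\max\{x,X_j(h_{\ell+1}-1)\},\qquad R_\ell=\max\{x,d_{h_1},\ldots,d_{h_\ell}\}.
\]
Note that $Q_{m_j}=X_j$, and that $R_\ell\leq Q_{\ell-1}$ for $\ell\geq1$ by (W4).

\emph{Step 1: Within each level the delays increase.}
Let $j\geq2$. Lemma~\ref{largest} gives $Q_\ell\leq R_\ell+x+O(y)$. In particular,
\begin{equation}\label{anystep}
Q_0\leq2x+O(y),\qquad Q_\ell\leq Q_{\ell-1}+x+O(y)\quad(\ell\geq1).
\end{equation}
Suppose that $\ell$ is clear. An ascending $j$-walk from $\emptyset$ inside
$[h_{\ell+1}-1]$ has top at most $h_\ell$, and it keeps $h_\ell$ once it has acquired it.
From then on the other fibers form a $(j-1)$-walk inside $[h_\ell-1]$. By Lemma~\ref{long},
\begin{equation}\label{clearstep}
Q_\ell\leq Q_{\ell-1}+\max\{X_{j-1}(h_\ell-1),\,1+CM^{j-2}\}\leq Q_{\ell-1}+x.
\end{equation}
By Lemma~\ref{first}(iii), the errors in (\ref{anystep}) for the indices that are not clear
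add up to $O(\sqrt My)=o(x)$. Therefore
\begin{equation}\label{sum}
Q_{\ell'}\leq Q_\ell+(\ell'-\ell)x+o(x)\quad(\ell\leq\ell'),\qquad
X_j\leq(m_j+2+o(1))x.
\end{equation}
Also $X_1\leq m_1+1$, since the records of a $1$-walk from $\emptyset$ use distinct fibers
of $H_1$.

Consider the element of $\Ncal_{M,k}$ with $n_j=m_j$ for $j\geq2$ and
$n_1=M-\sum_{j\geq2}m_j\geq m_1$. By (\ref{rec}), its ratios $\rho_j=x_j/x_{j-1}$ are all
$(1+o(1))\nu$, and they satisfy
\begin{equation}\label{rho}
\rho_1=n_1+1,\qquad\rho_j=m_j+2-\frac{2+o(1)}{\nu}\quad(j\geq2),\qquad
X_k\geq B^*+1\geq\rho_1\cdots\rho_k.
\end{equation}
We have shown that $X_j/X_{j-1}\leq\rho_j+o(1)$ for all $j$. So (\ref{rho}) forces
$X_j/X_{j-1}=\rho_j+o(1)$ for all $j$. For $j=1$ both sides are integers, whence
$X_1=\rho_1=m_1+1$.

For $j\geq2$ we now have $X_j=(m_j+2)x+o(x)$, and (\ref{anystep}) and (\ref{sum}) give
\begin{equation}\label{Q}
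Q_\ell=X_j(h_{\ell+1}-1)=(\ell+2)x+o(x),\qquad0\leq\ell\leq m_j.
\end{equation}
For $\ell\geq1$, the bounds $Q_\ell-x-O(y)\leq R_\ell\leq Q_{\ell-1}$ give
$R_\ell=(\ell+1)x+o(x)$. Thus $R_\ell>R_{\ell-1}$, and so $d_{h_\ell}=R_\ell$. For $j=1$,
an ascending $1$-walk from $\emptyset$ with $m_1$ records must visit $h_1,\ldots,h_{m_1}$
in order, so $d_{h_\ell}=X_1(h_\ell-1)=\ell$. In summary, for $1\leq j\leq k$ the delays
$d_{h_\ell}$ increase with $\ell$, and
\begin{equation}\label{tight}
\text{both $d_{h_\ell}$ and $X_j(h_\ell-1)$ equal }X_j-(m_j-\ell+1)X_{j-1}+o(X_{j-1}).
\end{equation}

\emph{Step 2: Only $o(M)$ fibers of $H_j$ precede a fiber of lower level.}
This is vacuous for $j=1$. Let $j\geq2$ and $g=\max H_{j-1}$. By induction on $j$, the
fiber $g$ is the last one of level less than $j$. By (\ref{tight}) for level $j-1$, we have
$X_{j-1}(g-1)\leq x-y/2$. So for every clear $\ell$ with $h_\ell<g$, (\ref{clearstep})
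gives $Q_\ell\leq Q_{\ell-1}+x-y/2$. If there are $N$ such indices, summing as before
gives $X_j\leq(m_j+2)x+o(x)-Ny/2$. Hence $N=o(M)$ by (\ref{Q}). The indices that are not
clear number $O(\sqrt M)$.

In Steps 3 and 4 we fix $j\geq2$, and $r$ is the number of fibers of $H_{j-1}$ after $h_1$.

\emph{Step 3: All fibers of level less than $j-1$ precede $h_1$, and}
\begin{equation}\label{start}
Q_0\leq2x-2(r+1)y+o(y).
\end{equation}
Take an ascending $j$-walk inside $[h_1-1]$ from $\emptyset$ to weight $Q_0-1=2x+o(x)$. Its
fibers have levels less than $j$ and delays less than $x$. Call such a fiber \emph{long} if
its delay is at least $x/3$. A long fiber has level $j-1$. By (\ref{tight}) its rank in
$H_{j-1}$ is at least a constant multiple of $M$. So, by Step~2, it comes after all fibers
of lower level.

We claim that at some time $t$ the top is long and $S_t\setminus\{\tau_t\}$ is
$(j-1)$-reachable. The walk has $(1/2+o(1))x$ records of weight at least $3x/2$. If one of
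them is simple, the claim follows from (\ref{simple}) and the reachability of $A_t$.
Otherwise, by Lemma~\ref{long}(ii), at one of them $A=S_t\setminus\{\pi_t,\tau_t\}$ is
$(j-2)$-reachable. Then $d_{\pi_t}+d_{\tau_t}>3x/2-y$, so both $\pi_t$ and $\tau_t$ are
long. Hence $A\subseteq[\pi_t-1]$, and $A\cup\{\pi_t\}$ is $(j-1)$-reachable by (W3). This
proves the claim. Since $\tau_t<h_1$, all fibers of level less than $j-1$ precede $h_1$.

From time $t$ on, all tops belong to $H_{j-1}$, so their delays are nondecreasing. By (W5),
the final state with its top $\tau$ deleted is $(j-1)$-reachable. Thus
$Q_0\leq d_\tau+X_{j-1}(\tau-1)$. At least $r$ fibers of $H_{j-1}$ come after $\tau$, so
(\ref{tight}) for level $j-1$ gives (\ref{start}). Comparing (\ref{start}) with (\ref{Q}),
we also get $r=o(M)$.

\emph{Step 4: If $r_\ell\geq1$ fibers of $H_{j-1}$ lie between $h_\ell$ and $h_{\ell+1}$,
then}
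\begin{equation}\label{between}
Q_\ell\leq Q_{\ell-1}+x+(2r_\ell-1)y.
\end{equation}
Take an ascending $j$-walk inside $[h_{\ell+1}-1]$ from $\emptyset$ to weight $Q_\ell-1$. At
the first time when the top is at least $h_\ell$, start a marker at the top. The weight at
that time is at most $Q_{\ell-1}$, so the rest of the walk has gain at least $x-o(x)$.

By Step~3 the marker can only visit $h_\ell$ and the $r_\ell$ fibers in question. It
therefore takes $o(M)$ values. So there is a maximal time interval on which it has a
constant value $\pi$ and the gain exceeds $CM^{j-2}$. By (W2) and Lemma~\ref{long}, at the
end of this interval $S_t\setminus\{\pi\}$ is $(j-1)$-reachable. The weight at that time is
less than $d_\pi+x\leq d_{h_\ell}+x$. Moreover, $A_t$ is $(j-1)$-reachable at that time,
and hence at all later times.

At later times both the marker and the top are among the $r_\ell$ fibers of $H_{j-1}$. The
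later simple times thus have weights less than $2x\leq d_{h_\ell}+x$. The later compound
times form at most $2r_\ell-1$ phases. Each of these contains at most $L_{j-2}=y$ records
of the walk that starts at the end of the interval. Hence
$Q_\ell\leq d_{h_\ell}+x+(2r_\ell-1)y$, and (\ref{between}) follows from
$d_{h_\ell}\leq Q_{\ell-1}$.

\emph{Step 5: The levels occur in order.}
Let $\chi_j=1$ if $r\geq1$ at level $j$, and $\chi_j=0$ otherwise. By Step~3, every index
$\ell$ with $r_\ell=0$ is clear, and $\sum_\ell r_\ell=r$. Adding (\ref{start}),
(\ref{clearstep}), and (\ref{between}), we obtain
\[
X_j\leq(m_j+2)x-(2+\chi_j)y+o(y),\qquad\text{i.e.,}\qquad
\frac{X_j}{X_{j-1}}\leq\rho_j-\frac{\chi_j+o(1)}{\nu}.
\]
Since $X_1=\rho_1$, it follows that
\[
\frac{X_k}{\rho_1\cdots\rho_k}\leq1-\frac{\chi_2+\cdots+\chi_k+o(1)}{\nu^2}.
\]
The left side is at least $1$ by (\ref{rho}). So for large $M$ all $\chi_j$ vanish, and
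$H_1,\ldots,H_k$ occur in this order. They cover $[M]$, because $n_1=m_1$ in Step~1. The
delays increase within each level. The first delay of level $j\geq2$ is $(2+o(1))X_{j-1}$,
which exceeds every delay of level $j-1$. Therefore $d_1<d_2<\cdots<d_M$.
\eproof

\end{document}
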